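\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}
\newtheorem{Def}[teor]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathsf E}
\newcommand{\Pa}{\mathcal P}
\newcommand{\D}{\mathcal D}
\newcommand{\be}{\beta}
\newcommand{\vare}{\varepsilon}
\newcommand{\cv}[2]{\langle #1;#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title[On the extensive cavity dynamics]{On the extensive cavity dynamics: convergence to the Parisi solution in zero, weak or centered Gaussian field.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We let a hierarchical population of abstract TAP-states grow by the cavity rule of the SK-model, feeding the overlaps of each generation into the cavity fields of the next. We prove that this dynamics selects the Parisi solution, at every temperature, when the external field is zero, centered Gaussian, or deterministic and sufficiently weak. The overlap profile converges to Parisi's from every strictly increasing initial profile, provided that the volume diverges and that each generation adds a small enough fraction of new spins. A quantitative version covers hierarchies with finitely many levels. The proof combines an H-theorem for the Parisi functional with a uniform lower bound on the third derivative of the cavity map, which controls the cross-ratios of the overlaps.
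\end{abstract}

\maketitle

\section{Introduction}

The cavity method \cite{MPV} pictures a mean field spin glass as a population of states which is reweighted whenever a spin is added. The Derrida-Ruelle cascades \cite{R} are stationary under this reweighting \cite{BS}, and under suitable hypotheses nothing else is \cite{RA,AA}. But stationarity does not say which overlaps go with the levels of the cascade. For the Sherrington-Kirkpatrick model \cite{SK} these are chosen by hand, by minimizing the Parisi functional. We show here that the cavity dynamics makes this choice by itself.

The question comes from Kistler, Schmidt and Sebastiani \cite{KSS}. They add an \emph{extensive} number of spins to a population of abstract TAP-states, so that the overlaps move along with the weights, and they propose that the Parisi fixed point equation expresses stability under this operation. They find the requirement void in their one-level model, and leave the hierarchical case open. The sequel \cite{SS} computes the free energy of models with several levels.

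We iterate the extensive cavity step on a cascade of arbitrary depth. This gives an exact recursion for the overlap profile, along which the Parisi functional decreases if the steps are small. Our main result holds at every temperature, in zero, centered Gaussian or sufficiently weak deterministic field. It states that, with small steps and diverging volume, \emph{every strictly increasing profile is attracted to the Parisi solution}. For the same fields we show that every other fixed point violates Plefka's criterion at some level. The recursion is also a damped form of the iteration by which the Parisi equations are solved numerically \cite{CR}. We know of no earlier proof of its convergence in the spin glass phase.

The closest rigorous work is static. Auffinger and Chen \cite{AC2} proved that the Parisi functional is strictly convex in the overlap \emph{distribution}. Lopatto established replica symmetry up to the de Almeida-Thouless line \cite{L1} and full replica symmetry breaking in zero field \cite{L2}; see \cite{L3} for the Parisi measure in a field and \cite{HBC} for zero temperature. We use two ingredients of \cite{L2} and one of \cite{HBC}, as indicated below. Our dynamics moves the \emph{quantiles} of the overlap: it is a discrete Wasserstein gradient flow. Such flows may stall even if the functional is convex in the distribution, and the global results of \cite{CB}, in a different setting, assume that the flow converges. Indeed, our theorem is false for the $p$-spin model. The new ingredients are an unconditional convexity estimate for the SK cavity map, and its use through cross-ratios, a tool borrowed from one-dimensional dynamics \cite{MS}.

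Section \ref{sec:sk} recalls the Parisi theory and poses the problem. The dynamics and the results are in Section \ref{sec:main}, and the proofs in Section \ref{sec:proofs}. The Appendix states the facts which we take from the literature.

\section{SK, Parisi, and the cavity equation.}\label{sec:sk}

The SK-model at inverse temperature $\be>0$ gives $\sigma\in\{\pm1\}^N$ the weight
\[
\exp\Big(\be\sum_{i<j}g_{ij}\sigma_i\sigma_j+\sum_i\mathsf h_i\sigma_i\Big),
\]
where the $g_{ij}$ are independent centered Gaussians of variance $1/N$. The $\mathsf h_i$ are independent copies of a Gaussian $\mathsf h$ with mean $h$ and variance $\eta^2\ge0$, so that $\eta=0$ is the deterministic field.

For a probability measure $\mu$ on $[0,1]$ put $\zeta(s)=\zeta_\mu(s)=\mu([0,s])$, and let $\Phi=\Phi_\mu$ solve
\begin{equation}\label{pde}
\Phi_s+\frac{\be^2}{2}\big(\Phi_{xx}+\zeta(s)\Phi_x^2\big)=0,\qquad \Phi(1,x)=\log\cosh x .
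\end{equation}
By \cite{G,T1,T2} the limiting free energy is the minimum $\Pa_\star$ of
\[
\Pa(\mu)=\log2+\E\,\Phi_\mu(0,\mathsf h)-\frac{\be^2}{2}\int_0^1 s\,\zeta_\mu(s)\,ds .
\]
The minimizer $\mu_\star$ is unique \cite{AC2}, and is called the Parisi measure.

A \emph{profile} is a nondecreasing function $q:(0,1)\to[0,1]$. We attach to it the image $\mu_q$ of the Lebesgue measure, and write $q$ in place of $\mu_q$ in arguments and subscripts. The Parisi profile $q_\star$ is the quantile function of $\mu_\star$.

With $\mathsf W$ a Brownian motion independent of $\mathsf h$, let
\[
dX_s=\be^2\zeta(s)\Phi_x(s,X_s)\,ds+\be\,d\mathsf W_s,\qquad X_0=\mathsf h,
\]
and define the \emph{cavity map} and its displacement by
\[
\Gamma_\mu(s)=\E\,\Phi_x(s,X_s)^2,\qquad w_\mu(s)=\Gamma_\mu(s)-s .
\]
The Parisi measure solves the \emph{cavity equation}
\begin{equation}\label{cav}
\Gamma_\mu(s)=s\qquad\text{for all }s\in\supp\mu,
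\end{equation}
together with the stability condition
\begin{equation}\label{plefka}
\Gamma_\mu'(s)=\be^2\,\E\,\Phi_{xx}(s,X_s)^2\le1\qquad\text{for all }s\in\supp\mu .
\end{equation}
At the top of the support $\Phi_{xx}=1-\tanh^2$, and \eqref{plefka} is Plefka's criterion \cite{P}. For a Dirac measure it is the condition of de Almeida and Thouless \cite{AT}.

The cavity equation has many other solutions. The replica symmetric one is an example. So is, by Theorem \ref{H} below, any minimizer of $\Pa$ among the step profiles with prescribed steps. (Choosing among the solutions of such equations is also a central issue for non-convex models \cite{CM}.) This leaves two questions.
\begin{itemize}
\item[Q1.] If a population keeps growing by the cavity rule, do its overlaps settle, and at which solution of \eqref{cav}?
\item[Q2.] Do the local conditions \eqref{cav} and \eqref{plefka} determine the Parisi measure?
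\end{itemize}

\section{The cavity dynamics: definition, and main results.}\label{sec:main}

Fix $L\ge4$. Let $(v_\alpha)$, $\alpha\in\N^{L-1}$, be the weights of a Derrida-Ruelle cascade with parameters $1/L,\dots,(L-1)/L$, and let $\alpha\wedge\alpha'\in\{0,\dots,L-1\}$ be the length of the common prefix. We identify a vector $0\le q^0\le\dots\le q^{L-1}\le1$ with the profile equal to $q^j$ on $[j/L,(j+1)/L)$.

\begin{Def}\label{pop}
Fix volumes $1\le N_0<N_1<\cdots$ and a vector $q_0$ as above, which gives the overlaps of the first $N_0$ spins. Suppose that $q_0,\dots,q_{n-1}$ are known. For $k<n$ and $N_k<i\le N_{k+1}$, let $(y_i^\alpha)_\alpha$ be a centered Gaussian field with
\[
\E\,y_i^\alpha y_i^{\alpha'}=q_k^{\alpha\wedge\alpha'} .
\]
These fields are independent of each other, of the $\mathsf h_i$ and of the cascade. Put $m_i^\alpha=\tanh(\mathsf h_i+\be y_i^\alpha)$ and
\begin{gather*}
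Z_n=\sum_\alpha v_\alpha\prod_{N_0<i\le N_n}2\cosh(\mathsf h_i+\be y_i^\alpha),\\
R_n(\alpha,\alpha')=\frac1{N_n}\Big(N_0\,q_0^{\alpha\wedge\alpha'}+\sum_{N_0<i\le N_n}m_i^\alpha m_i^{\alpha'}\Big).
\end{gather*}
Let $\langle\cdot\rangle_n$ be the average over two independent samples $\alpha,\alpha'$ from the Gibbs measure associated with $Z_n$. Then $q_n^j$ is the mean of $R_n$ under $\E\langle\cdot\rangle_n$, conditionally on $\alpha\wedge\alpha'=j$.
\end{Def}

Each generation is a step of the kind considered in \cite{KSS}, with the covariance of the fresh fields read off from the current population. Neither \eqref{pde} nor $\Pa$ enters the definition. The cavity free energy of generation $n$, with the usual quadratic correction, is
\[
\mathcal F_n=\frac{\E\log Z_{n+1}-\E\log Z_n}{N_{n+1}-N_n}+\frac{\be^2}{4}\Big(1-2q_n^{L-1}+\int_0^1q_n(u)^2du\Big).
\]

\begin{prop}[Cavity recursion]\label{rec}
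For every $\be$ and every field the dynamics is well defined. With $\vare_n=1-N_n/N_{n+1}$,
\begin{equation}\label{dyn}
q_{n+1}(u)=(1-\vare_n)\,q_n(u)+\vare_n\,\Gamma_{q_n}\big(q_n(u)\big).
\end{equation}
Under $\E\langle\cdot\rangle_n$, the level $\alpha\wedge\alpha'$ is uniformly distributed, and $R_n-q_n^{\alpha\wedge\alpha'}$ has second moment at most $1/N_n$. Moreover $\mathcal F_n=\Pa(q_n)$.
\end{prop}

Since $\Gamma_q$ is nondecreasing with values in $[0,1]$, the recursion \eqref{dyn} makes sense for arbitrary profiles and steps $\vare_n\in(0,1)$, and we study it in this generality. Its fixed points are the solutions of \eqref{cav}. Put
\[
t_n=\sum_{k<n}\vare_k,\qquad \D(q)=\int_0^1w_q(q(u))^2du .
\]

\begin{teor}[H-theorem]\label{H}
There is $\vare_H=\vare_H(\be)>0$ such that, for every field and every profile $q_n$, if $\vare_n\le\vare_H$ then
\[
\Pa(q_{n+1})\le\Pa(q_n)-\frac{\be^2}{4}\,\vare_n\,\D(q_n).
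\]
\end{teor}

The remaining results require
\begin{equation}\label{F}\tag{F}
2h^2\le\eta^2+r(\be,\eta),
\end{equation}
where $r(\be,\eta)>0$ is fixed in the proof of Proposition \ref{curv}. At every temperature, \eqref{F} covers zero field, all centered Gaussian fields, and the deterministic fields in a neighborhood of zero. From now on $c$ and $K$ denote positive constants which depend only on $\be$ and $\eta$, and may change from line to line.

Our main theorem answers Q1.

\begin{teor}[Selection principle]\label{main}
Let $\be>0$ and assume \eqref{F}. There is $\vare_\star=\vare_\star(\be,\eta)>0$ such that every solution of \eqref{dyn} with steps $\vare_n\le\vare_\star$ has the following properties.
\begin{itemize}
\item[i)] If $q_0$ is strictly increasing and $t_n\to\infty$, then $\Pa(q_n)\downarrow\Pa_\star$, and $q_n\to q_\star$ locally uniformly on $(0,1)$.
\item[ii)] Let $L\ge4$ and $u_j=(j-\frac12)/L$ for $1\le j\le L$. If $q_0(u_{j+1})-q_0(u_j)\ge\delta>0$ for all $j<L$, then for all $n\ge1$
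\begin{equation}\label{rate}
\Pa(q_n)-\Pa_\star\le K\Big(\frac1L+\frac{L\log(e/\delta)}{t_n}\Big)^{1/5}.
\end{equation}
\end{itemize}
\end{teor}

For instance, for $q_0(u)=u$ and a constant step $\vare\le\vare_\star$, optimizing over $L$ gives an error $O((\log n/n)^{1/10})$ after $n$ iterations. We have not tried to optimize the exponents. For the population we obtain the following.

\begin{cor}[Onset of the Parisi solution]\label{onset}
Assume \eqref{F}. In Definition \ref{pop} take $q_0^j=j/L$ and a fixed sequence of volumes with $N_n/N_{n+1}\ge1-\vare_\star$. Let $n,L\to\infty$ with $L\log L=o(\log N_n)$. Then the law of $R_n$ under $\E\langle\cdot\rangle_n$ converges weakly to $\mu_\star$, and $\mathcal F_n$ converges to the free energy of the SK-model.
\end{cor}

This includes extensive steps, $N_{n+1}\approx(1+\vare)N_n$ with $\vare$ small and fixed, as well as the addition of one spin at a time when $N_0$ is large. The answer to Q2 is also positive.

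\begin{teor}[Plefka principle]\label{static}
Assume \eqref{F}. The Parisi measure is the only solution of \eqref{cav} and \eqref{plefka}. Every other solution $\mu$ of \eqref{cav} has an atom $s$ with $\Gamma_\mu'(s)>1$. The support of $\mu_\star$ is an interval, possibly a point, and $q_\star$ is Lipschitz.
\end{teor}

In zero field the first two statements can also be extracted from the results of \cite{L2}, where the support is determined for $\be>1$. We derive both Theorem \ref{main} and Theorem \ref{static} from one estimate, which holds for all measures and not only for fixed points.

\begin{prop}[Curvature of the cavity map]\label{curv}
Assume \eqref{F}. There is $c_0=c_0(\be,\eta)>0$ such that, for every probability measure $\mu$ on $[0,1]$,
\begin{equation}\label{third}
\Gamma_\mu'''\ \ge\ c_0-2\be^4\mu\qquad\text{as distributions on }(0,1).
\end{equation}
Moreover $\Gamma_\mu$ is convex on $[0,\min\supp\mu]$ and concave on $[\max\supp\mu,1]$.
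\end{prop}

\subsection{SK vs.\ $p$-spin, and the scope of the results.}
Lopatto \cite{L2} shows in zero field that, on a gap of the support, $\Gamma'''>0$ \emph{at the zeros of} $\Gamma''$. Hence one of the two ends of a gap of a fixed point is unstable. This does not by itself settle Q1: fixed points need not be isolated, and a slowly drifting trajectory might see each end in turn as the stable one. Estimate \eqref{third} makes the \emph{sum} of the two instability rates positive. That sum is the growth rate of a cross-ratio, and a cross-ratio cannot grow forever.

Some condition on $q_0$ is necessary, since \eqref{dyn} never separates equal values. The covariance of the SK-model matters too. For the $p$-spin model with $p\ge3$ in zero field, the analogous cavity map satisfies $\Gamma_\mu(s)\le Ks^{p-1}$. All uniformly small profiles then collapse to $0$, which is not the Parisi profile at low temperature.

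Two limitations should be kept in mind. First, we do not prove Theorem \ref{main} for general deterministic fields. Estimate \eqref{third} can fail there: for $\mu=\delta_0$ and $\tanh^2h=1/2$, formula \eqref{derivs} gives $\Gamma'''(0+)<0$. Second, as in \cite{KSS}, the population is abstract: the cavity fields are fresh and the old magnetizations do not react. We make no claim about the Gibbs measure of the SK-model in finite volume.

\section{Proofs.}\label{sec:proofs}

\subsection{The cavity recursion: proof of Proposition \ref{rec}.}
Suppose that $q_0,\dots,q_{n-1}$ are profiles. Consider a spin $i$ of generation $k<n$, and write $q=q_k$. Realize $\mathsf h_i+\be y_i^\alpha$ as a sum of independent Gaussian marks along the path to $\alpha$. The root carries $\mathsf h_i$ plus a centered Gaussian of variance $\be^2q^0$, and a vertex of depth $l\ge1$ carries a centered Gaussian of variance $\be^2(q^l-q^{l-1})$. Let $x_l$ be the sum up to depth $l$.

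We apply Lemma \ref{casc} to the logarithm of the product in $Z_n$. The spins are independent, so the recursion in that lemma is additive over $i$, and the tilted law of the marks is a product over $i$. Since $\zeta_q=l/L$ on $[q^{l-1},q^l)$, the Cole-Hopf solution of \eqref{pde} shows that spin $i$ contributes to $\Xi_l$ the term
\[
\log2+\Phi_q(q^l,x_l)-\frac{\be^2}{2}(1-q^{L-1}).
\]
As $\E\,\Phi_q(q^0,x_0)=\E\,\Phi_q(0,\mathsf h)$ and $2\int s\zeta_q\,ds=1-\int q^2du$, this gives $\mathcal F_k=\Pa(q_k)$.

The tilt at depth $l$ is the Doob transform \eqref{doob}, so that the tilted chain $(x_l)$ has the law of $(X_{q^l})$. Given $\alpha\wedge\alpha'=j$, the chains of the two replicas agree up to depth $j$ and are conditionally independent afterwards. Now $\Phi_x(s,X_s)$ is a martingale, equal to $\tanh X_s$ at $s=q^{L-1}$. Hence the variables $m_i^\alpha m_i^{\alpha'}$ are conditionally independent, bounded by one, and have mean $\Gamma_{q_k}(q_k^j)$. This gives the variance bound and
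\[
N_nq_n^j=N_0q_0^j+\sum_{k<n}(N_{k+1}-N_k)\,\Gamma_{q_k}(q_k^j).
\]
Thus $q_n$ is again a profile, and \eqref{dyn} holds. \qed

\subsection{The H-theorem: proof of Theorem \ref{H}.}
Write $q=q_n$, $\tilde q=q_{n+1}$ and $\vare=\vare_n$, so that $\tilde q-q=\vare\,w_q\circ q$. By \eqref{convex} at the point $\tilde q$, and Fubini's theorem,
\[
\Pa(\tilde q)-\Pa(q)\le\frac{\be^2}{2}\int_0^1w_{\tilde q}\,(\zeta_{\tilde q}-\zeta_q)\,ds
=-\frac{\be^2}{2}\int_0^1\int_{q(u)}^{\tilde q(u)}w_{\tilde q}(s)\,ds\,du .
\]
We have $\|\zeta_{\tilde q}-\zeta_q\|_1=\|\tilde q-q\|_1\le\vare\sqrt{\D(q)}$. By Lemma \ref{reg}, for $s$ between $q(u)$ and $\tilde q(u)$,
\[
|w_{\tilde q}(s)-w_q(q(u))|\le K\vare\big(|w_q(q(u))|+\sqrt{\D(q)}\big),
\]
with $K$ depending on $\be$ only. Hence $\Pa(\tilde q)-\Pa(q)\le-(\be^2\vare/2-K\vare^2)\D(q)$, which is the claim for small $\vare$. \qed

\subsection{The curvature: proof of Proposition \ref{curv}.}
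Until the last paragraph of this subsection, $\mu$ is finitely supported and $\mu(\{0\})>0$. Fix $s\in(0,1)$ which is not an atom, and put $m=\zeta(s)>0$. Except on $\Gamma$, primes denote derivatives in $x$. Following \cite{L2}, define
\begin{equation}\label{notation}
\begin{gathered}
B=\Phi_x,\qquad C=\Phi_{xx},\qquad z=-\frac{C'}{2C},\qquad A=z',\qquad M=mC,\\
\kappa=z-mB,\qquad Y=\kappa'=A-M,\\
F=z^2+M,\qquad G=F-2Y,\qquad J=-M,\qquad \phi=4z^2-2M=4F+6J .
\end{gathered}
\end{equation}
Between atoms, It\^o's formula along $X$ gives $dB=\be C\,d\mathsf W$ and
\[
dC=-\be^2mC^2ds+\be C'd\mathsf W,\qquad dC'=-3\be^2mCC'ds+\be C''d\mathsf W .
\]
Therefore $\Gamma''=\be^4\E[C'^2-2mC^3]$ and $\Gamma'''=\be^6\E[C''^2-12mCC'^2+6m^2C^4]$, with all functions evaluated at $(s,X_s)$. Since $C'=-2zC$ and $C''=(4z^2-2A)C$, this reads
\begin{equation}\label{derivs}
\begin{gathered}
\Gamma''=\be^4\,\E[C^2\phi],\qquad\Gamma'''=\be^6\,\E[C^2Q],\\
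Q=(4z^2-2A)^2-48Mz^2+6M^2 .
\end{gathered}
\end{equation}

Call a function \emph{increasing} if it is even and nondecreasing on $[0,\infty)$. By Lemma \ref{back}, the odd functions $B,\kappa,z$ are nondecreasing, so that the product of any two of them is increasing. The same lemma and the identities $F'=2zY$, $J'=2zM$ show that $F$, $G$ and $J$ are increasing.

As $\Phi$ is even in $x$, we may multiply $X_0$ by an independent symmetric sign without changing the expectation of any even function. Let $\rho_s$ be the density of $X_s$ after this symmetrization. The next lemma adapts \cite[Proposition 3.7]{HBC}.

\begin{lem}\label{forward}
Let $\eta>0$ and $2h^2\le\eta^2$. Put $f=\rho_se^{-m\Phi(s,\cdot)}$ and $v=-f'/f$. Then $v'$ is nonnegative and bounded, and $f''/f=v^2-v'$ is increasing.
\end{lem}

\begin{proof}
By \eqref{doob}, $f$ is obtained from $\rho_0$ by finitely many Gaussian convolutions and multiplications by functions $e^{-a\Phi(s',\cdot)}$ with $a>0$. We check the properties for $\rho_0$, and show that both operations preserve them.

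With $b=h/\eta^2$, the density $\rho_0$ is proportional to $e^{-x^2/2\eta^2}\cosh bx$. Thus $v'=\eta^{-2}-b^2\cosh^{-2}bx\in[0,\eta^{-2}]$, and
\[
\rho_0''/\rho_0=x^2\eta^{-4}-2\eta^{-2}bx\tanh bx+b^2-\eta^{-2}.
\]
For $x\ge0$ the derivative of this function is at least $2x\eta^{-6}(\eta^2-2h^2)\ge0$.

A multiplication adds $aC$ to $v'$. It adds the increasing function $2avB+a^2B^2-aC$ to $f''/f$.

Convolution with a Gaussian of variance $\tau$ preserves log-concavity, by Pr\'ekopa's theorem. It also preserves an upper bound on $v'$, because the new $v'$ is a conditional mean of $v'$ minus a conditional variance of $v$. The new value of $f''/f$ at $x\ge0$ is the mean of the old $f''/f$ under the law on $[0,\infty)$ with density proportional to $f(y)e^{-y^2/2\tau}\cosh(xy/\tau)$. Its derivative in $x$ is the covariance of $f''/f$ with $(y/\tau)\tanh(xy/\tau)$, which is nonnegative.
\end{proof}

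The following inequality is the core of the argument.

\begin{lem}\label{key}
Let $\eta>0$ and $2h^2\le\eta^2$. Then
\[
\E[C^2Q]\ge\tfrac1{225}\big(\E[C^2A]\big)^2 .
\]
If $m=1$, then also $\E[C^2\phi]\le-\frac23\E[C^2A]$.
\end{lem}

\begin{proof}
Let $\nu$ be the probability measure with density proportional to $\rho_sC^2$. Write $\EE$ or a bar for its mean, and $\cv{\cdot}{\cdot}$ for its covariance. By Chebyshev's association inequality, two increasing functions have nonnegative covariance. Put
\[
T=v+\kappa,\qquad W=T^2-v'=f''/f+\kappa v+\kappa T .
\]
By Lemma \ref{forward}, the following functions are increasing:
\begin{equation}\label{incr}
W,\quad zT,\quad\kappa^2,\quad W-\kappa T,\quad zT-\kappa T,\quad z^2-\kappa^2,\quad z^2-z\kappa .
\end{equation}
The logarithmic derivative of the density of $\nu$ is $-v+mB-4z=-(T+3z)$. With $\partial^*a=(T+3z)a-a'$, integration by parts gives
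\begin{equation}\label{ibp}
\EE\,\partial^*a=0,\qquad\EE[ab']=\cv{\partial^*a}{b}.
\end{equation}
There are no boundary terms: $\nu$ has Gaussian tails, and by Lemmas \ref{back} and \ref{forward} all functions used below grow at most polynomially. From $z^2=F+J$ and $Y=\frac12(F-G)$ we compute
\begin{equation}\label{divs}
\begin{aligned}
\partial^*z&=zT+3z^2-A=zT+\tfrac52F+4J+\tfrac12G,\\
\partial^*(T-3z)&=W+2Y+3M-9z^2=W-G-2\phi,\\
\partial^*\kappa&=\kappa T+3z\kappa-Y .
\end{aligned}
\end{equation}

\emph{Step 1: a covariance identity.} We have $\phi'=8zA+4zM$, $\phi''=8A^2+8zA'+4AM-8z^2M$ and $G'=2zA-6zM-2A'$. Substituting these, one checks the pointwise identity
\[
Q=\phi^2+Y\phi+\big(\tfrac12\phi''-3z\phi'\big)+2zG' .
\]
By \eqref{ibp}, $\EE\phi''=\EE[(T+3z)\phi']$. The bracket therefore has mean
\[
\tfrac12\EE[(T-3z)\phi']=\tfrac12\cv{W-G-2\phi}{\phi},
\]
and the last term has mean $2\cv{\partial^*z}{G}$. Summing up,
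\begin{equation}\label{lop}
\EE Q=\bar\phi^2+\bar\phi\,\bar Y+\Lambda,\qquad
\Lambda=\tfrac12\cv{\phi}{W+F}+\cv{2\partial^*z-\phi}{G}.
\end{equation}
This is Lopatto's identity \cite[(1.15)]{L2} in our notation. Expanding,
\begin{equation}\label{Lam}
\begin{aligned}
\Lambda={}&2\cv WF+3\cv WJ+2\cv{zT}G+2\cv FF\\
&+3\cv FJ+\cv FG+2\cv JG+\cv GG,
\end{aligned}
\end{equation}
and every term is nonnegative. However, $\bar\phi^2+\bar\phi\bar Y$ can be as low as $-\bar Y^2/4$. We show next that $\Lambda$ more than compensates for this.

\emph{Step 2: $\Lambda\ge\frac8{25}\EE Y^2$.} The identity $\EE\,\partial^*(\kappa Y)=0$ reads
\[
\EE Y^2=\EE\big[\kappa Y(T-3z)+6z\kappa Y-\kappa Y'\big].
\]
Insert $2\kappa Y=(\kappa^2)'$, $2zY=F'$ and $2Y'=F'-G'$. By \eqref{ibp} and \eqref{divs},
\begin{align*}
2\,\EE Y^2&=\EE\big[(T-3z)(\kappa^2)'\big]+\EE\big[\kappa\,(5F+G)'\big]\\
&=\cv{W-G-2\phi}{\kappa^2}+\cv{\kappa T}{5F+G}+\cv{3z\kappa-Y}{5F+G}.
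\end{align*}
We bound the three terms by means of \eqref{incr}. The first is at most $\cv W{\kappa^2}\le\cv W{F+J}$. The second is at most $5\cv WF+\cv{zT}G$. The third can only grow if $3z\kappa-Y$ is replaced by $3z^2-Y=\frac52F+3J+\frac12G$. Hence
\begin{align*}
2\,\EE Y^2\le{}&6\cv WF+\cv WJ+\cv{zT}G+\tfrac{25}2\cv FF\\
&+15\cv FJ+5\cv FG+3\cv JG+\tfrac12\cv GG .
\end{align*}
Comparing term by term with \eqref{Lam}, the right-hand side is at most $\frac{25}4\Lambda$.

\emph{Step 3: conclusion.} By \eqref{lop} and Step 2,
\[
\EE Q\ge\bar\phi^2+\bar\phi\,\bar Y+\tfrac8{25}\bar Y^2\ge\tfrac1{100}(2\bar Y-\bar\phi)^2 .
\]
The last inequality holds because the difference, $0.99\,\bar\phi^2+1.04\,\bar\phi\bar Y+0.28\,\bar Y^2$, has negative discriminant. Next, $\EE\,\partial^*z=0$ gives $\bar A=\EE[zT]+3\EE z^2\ge3\EE z^2$. Therefore
\[
2\bar Y-\bar\phi=2\bar A-4\,\EE z^2\ge\tfrac23\bar A\ge0,
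\]
and $\EE Q\ge\bar A^2/225$. As $\E C^2\le1$, the first claim follows. If $m=1$ then $Y=0$, and the last display is the second claim.
\end{proof}

\begin{lem}\label{lower}
If $2h^2\le\eta^2$ and $0<\eta\le\eta_0$, then $\E[C^2A]$ is bounded below by a positive constant depending only on $\be$ and $\eta_0$.
\end{lem}

\begin{proof}
Note that $A=Y+M\ge0$. Since $G$ and $J$ are increasing, $2A-z^2=3M-G\le2A(0)$. Multiply by $C$ and integrate over $[0,\infty)$. As $\int AC=2\int z^2C$ and $\int C\le1$, we get $3\int z^2C\le2A(0)$. By Cauchy-Schwarz,
\[
C(0)^2=\Big(2\int_0^\infty zC\Big)^2\le4\int_0^\infty z^2C\le\tfrac83A(0).
\]
The process $C(s,X_s)$ is a supermartingale, so $C(s,0)\ge\E[\cosh^{-2}X_1\mid X_s=0]$. The drift of $X$ is bounded by $\be^2$, so this is bounded below in terms of $\be$ only.

Now $C^2A=\frac12(C'^2-CC'')$ has a derivative bounded in terms of $\be$, by Lemma \ref{reg}. Hence $C^2A\ge a$ on $[-a,a]$ for some $a=a(\be)>0$. Finally, Girsanov's theorem and Cauchy-Schwarz give
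\[
\PP(|X_s|\le a)\ge e^{-\be^2}\,\PP(|\mathsf h+\be\mathsf W_s|\le a)^2 .
\]
The variable $\mathsf h+\be\mathsf W_s$ is Gaussian, with standard deviation at least $|h|$ and at most $\eta_0+\be$. So the right-hand side is bounded below as claimed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{curv}]
Let $0<r\le1$ and $2h^2\le\eta^2+r$. Lemmas \ref{key} and \ref{lower} apply to the field with mean $h$ and standard deviation $\tilde\eta=\sqrt{\eta^2+r}\le\eta+1$. For that field,
\begin{equation}\label{strict}
\Gamma'''(s)\ge2c_0,\qquad\text{and}\qquad\Gamma''(s)\le-2c_0\ \text{ if }m=1,
\end{equation}
where $c_0>0$ depends on $\be$ and $\eta$ only. Both quantities are expectations of functions of $X_s$ whose Lipschitz constants depend only on $\be$. By Gronwall's lemma, $X_s$ is an $e^{\be^2}$-Lipschitz function of $X_0$. Passing from $\tilde\eta$ to $\eta$ thus changes them by at most $K(\tilde\eta-\eta)\le K\sqrt r$. We fix $r=r(\be,\eta)$ so small that $K\sqrt r\le c_0$. Under \eqref{F}, the bounds \eqref{strict} then hold with $c_0$ in place of $2c_0$.

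At an atom $s$, the function $\Gamma''$ jumps by $-2\be^4\mu(\{s\})\E C^3\ge-2\be^4\mu(\{s\})$. This proves \eqref{third}, and the concavity, for the measures considered so far. A general $\mu$ is a weak limit of such measures supported in $[0,\max\supp\mu]$. Both properties pass to the limit, since the cavity maps converge uniformly by Lemma \ref{reg}. The convexity on $[0,\min\supp\mu]$ is immediate from Lemma \ref{reg}\,c).
\end{proof}

\subsection{The Plefka principle: proof of Theorem \ref{static}.}
We first recall why $\mu_\star$ satisfies \eqref{cav} and \eqref{plefka}. Write $w=w_{\mu_\star}$. By Lemma \ref{reg}\,b), $\mu_\star$ is supported on the minimizers of $s\mapsto\int_s^1w$. As $w(1)<0$, the point $1$ is not one of them. As $w(0)\ge0$, the first and second order conditions give $w=0$ and $w'\le0$ at each of them, including at $s=0$.

Let now $\mu$ satisfy \eqref{cav} and \eqref{plefka}, and write $w=w_\mu$. Suppose that $(s_1,s_2)$ is a gap between two points of the support. On $[s_1,s_2]$ the function $w'$ is strictly convex, by \eqref{third}, and has integral zero. It is therefore positive at one of the ends, against \eqref{plefka}. So the support is an interval $[a,b]$, on which $w=0$.

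We have $w'(a)\le0$ and $w'(b)\le0$. The last part of Proposition \ref{curv} gives $w\ge0$ on $[0,a]$ and $w\le0$ on $[b,1]$. Hence $w\,(\zeta_{\mu_\star}-\zeta_\mu)\ge0$ everywhere, and \eqref{convex} yields $\Pa_\star\ge\Pa(\mu)$. Thus $\mu=\mu_\star$.

Any other solution of \eqref{cav} has a point in its support with $w'>0$. Such a point is an isolated zero of $w$, and hence an atom. Finally, for $\mu_\star$ we have $\Gamma'''=0$ on $(a,b)$. By \eqref{third}, $\mu_\star$ dominates $c_0/(2\be^4)$ times the Lebesgue measure there, so $q_\star$ is Lipschitz. \qed

\subsection{The selection principle: proof of Theorem \ref{main}.}
We require $\vare_\star\le\min(\vare_H,\frac12,\be^{-2})$. One step of \eqref{dyn} applies to the values of the profile the map
\[
\varphi(s)=s+\vare\,w_\mu(s),\qquad\tfrac12\le\varphi'\le2,
\]
where $\mu$ is the current measure. In particular, distinct values stay distinct. For $x_1<x_2<x_3<x_4$ consider the cross-ratio
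\[
\chi(x)=\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_1)(x_4-x_2)}\in(0,1).
\]
It grows if the interval $(x_2,x_3)$ is long compared with the mass around it.

\begin{lem}[Cross-ratio estimate]\label{cross}
Assume \eqref{F}. If $\vare_\star$ is small enough, then for all $\vare\le\vare_\star$, all $\mu$ and all $x_1<\dots<x_4$ in $[0,1]$,
\[
\log\chi(\varphi(x))-\log\chi(x)\ge\vare\Big(c\,(x_3-x_2)^2-K\mu\big((x_1,x_4)\big)^2\Big).
\]
\end{lem}

\begin{proof}
Put $d=x_3-x_2$, $D=x_4-x_1$ and $\ell=\mu((x_1,x_4))$. Subscripts denote divided differences at the corresponding points. We have
\[
\varphi_{13}-\varphi_{12}=d\,\varphi_{123},\qquad\varphi_{34}-\varphi_{24}=d\,\varphi_{234},
\]
\[
\varphi_{24}-\varphi_{12}=D\varphi_{124},\qquad\varphi_{234}-\varphi_{123}=D\varphi_{1234}.
\]
It follows that
\[
\frac{\chi(\varphi(x))}{\chi(x)}=\frac{\varphi_{12}\varphi_{34}}{\varphi_{13}\varphi_{24}}
=1+dD\,\frac{\vare\,\varphi_{12}\Gamma_{1234}-\vare^2\,\Gamma_{123}\Gamma_{124}}{\varphi_{13}\varphi_{24}} .
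\]
The second divided differences of $\Gamma$ are bounded, as $\Gamma'$ is Lipschitz. By Peano's formula, $6\Gamma_{1234}$ is the integral of $\Gamma'''$ against the quadratic B-spline with knots $x_1,\dots,x_4$. This spline is a probability density which is bounded by $3/D$ and vanishes outside $(x_1,x_4)$. So \eqref{third} gives
\[
\Gamma_{1234}\ge c_0/6-\be^4\ell/D .
\]
Since $\varphi_{12}/(\varphi_{13}\varphi_{24})\in[\frac18,8]$ and $D\ge d$, we find for small $\vare_\star$
\[
\frac{\chi(\varphi(x))}{\chi(x)}\ge1+\vare\,dD\Big(\frac{c_0}{48}-K\vare\Big)-8\be^4\vare\,d\ell\ge1+\vare\,(c\,d^2-K\ell^2).
\]
Decrease $\vare_\star$ once more, and use $\log(1+a-b)\ge a/2-2b$ for $a,b\in[0,\frac12]$.
\end{proof}

The next lemma is a quantitative form of the optimality argument in the proof of Theorem \ref{static}. For a profile $q$ with $a=q(u_2)<b=q(u_{L-1})$, define
\[
\omega(q)=\max_{[a,b]}|w_q|\le1,\qquad\gamma(q)=\frac{w_q(b)-w_q(a)}{b-a}\in[-1,\be^2].
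\]

\begin{lem}\label{gap}
Under \eqref{F} there is $K_0=K_0(\be,\eta)$ such that
\[
\Pa(q)-\Pa_\star\le K_0\big(\sqrt{\omega(q)}+\gamma(q)^++1/L\big).
\]
\end{lem}

\begin{proof}
Recall that $w_q'$ is Lipschitz. We claim that $w_q'(a)$ and $w_q'(b)$ are at most $\gamma^++K\sqrt\omega$. This is clear if $\omega=0$. If $b-a\le\sqrt\omega$, it follows from the mean value theorem on $[a,b]$. Otherwise, use the mean value theorem on $[a,a+\sqrt\omega]$ and on $[b-\sqrt\omega,b]$, where the mean slope of $w_q$ is at most $2\sqrt\omega$.

Let $\tilde q=\max(a,\min(q,b))$ and $\tilde w=w_{\tilde q}$. Then $\|q-\tilde q\|_1\le3/L$. By Lemma \ref{reg}, passing from $q$ to $\tilde q$ changes $\Pa$, $w$ and $w'$ by at most $K/L$. By Proposition \ref{curv}, $\tilde w$ is convex on $[0,a]$ and concave on $[b,1]$. Comparing it with its tangents at $a$ and $b$, we obtain
\[
\tilde w\ge-\xi\ \text{ on }[0,a],\qquad|\tilde w|\le\xi\ \text{ on }[a,b],\qquad\tilde w\le\xi\ \text{ on }[b,1],
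\]
with $\xi=K(\sqrt\omega+\gamma^++1/L)$. Since $\zeta_{\tilde q}$ vanishes on $[0,a)$ and equals $1$ on $[b,1]$, it follows that $\tilde w\,(\zeta_{\tilde q}-\zeta_{\mu_\star})\le\xi$ everywhere. By \eqref{convex}, $\Pa(\tilde q)-\Pa_\star\le\be^2\xi/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with ii). Fix $n$, and put
\[
\lambda=\log(e/\delta),\qquad\theta=\frac1L+\frac{L\lambda}{t_n},\qquad\Av y=\frac1{t_n}\sum_{k<n}\vare_ky_k .
\]
Write $\D_k,\omega_k,\gamma_k$ for the quantities attached to $q_k$.

\emph{The equation holds on average.} By \eqref{convex} and $|w|\le1$, the oscillation of $\Pa$ is at most $\be^2/2$. Theorem \ref{H} then gives $\Av\D\le2/t_n$.

\emph{There are no gaps on average.} For $2\le j\le L-2$ let $d_{j,k}=q_k(u_{j+1})-q_k(u_j)$. Apply Lemma \ref{cross} at each step to the points $q_k(u_{j-1}),\dots,q_k(u_{j+2})$. The open interval they span has $\mu_{q_k}$-mass at most $3/L$. Their cross-ratio is at least $\delta^2$ at time $0$ and at most $1$ at time $n$. Summing over $k$,
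\[
\Av d_j^2\le K\big(L^{-2}+\lambda/t_n\big).
\]
Each interval $[u_j,u_{j+1}]$ contains a point $u$ with $w_{q_k}(q_k(u))^2\le L\D_k$. As $w_{q_k}$ is Lipschitz, $\omega_k\le\sqrt{L\D_k}+K\max_jd_{j,k}$. Therefore
\begin{equation}\label{avomega}
\Av\omega^2\le2L\Av\D+K\sum_j\Av d_j^2\le K\theta .
\end{equation}

\emph{There is no instability on average.} At step $k$ the width $q_k(u_{L-1})-q_k(u_2)$ is multiplied by $1+\vare_k\gamma_k$. It is at least $\delta$ at time $0$ and never exceeds $1$. Hence
\begin{equation}\label{avgamma}
\sum_{k<n}\log(1+\vare_k\gamma_k)\le\lambda .
\end{equation}
Each term is at least $-2\vare_k$, and it is at least $\vare_k\gamma_k/2$ if $\gamma_k\ge0$.

\emph{Conclusion.} Let $E=\Pa(q_n)-\Pa_\star\le\be^2/2$. If $E\le3K_0/L$, then \eqref{rate} holds. Otherwise, note that $\Pa(q_k)-\Pa_\star\ge E$ for all $k<n$, by Theorem \ref{H}. By Lemma \ref{gap}, every $k<n$ satisfies
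\[
\sqrt{\omega_k}\ge E/(3K_0)\qquad\text{or}\qquad\gamma_k\ge E/(3K_0).
\]
Let $p$ be the $\Av$-weight of the times at which the first alternative holds. By \eqref{avomega}, $p\le K\theta/E^4$. By \eqref{avgamma},
\[
(1-p)\,\frac{E}{6K_0}-2p\le\frac\lambda{t_n}\le\theta .
\]
Since $E$ is bounded, we get $E\le K(\theta+p)\le K\theta/E^4$. This is \eqref{rate}.

For i), note that a strictly increasing $q_0$ satisfies the assumption of ii) for every $L$, with some $\delta=\delta(L)>0$. Letting $n\to\infty$ and then $L\to\infty$ gives $\Pa(q_n)\downarrow\Pa_\star$. The functional $\Pa$ is continuous on the compact space of probability measures on $[0,1]$ and has a unique minimizer, so $\mu_{q_n}\to\mu_\star$ weakly. The $q_n$ are monotone and $q_\star$ is continuous by Theorem \ref{static}. Hence $q_n\to q_\star$ locally uniformly.
\end{proof}

\begin{proof}[Proof of Corollary \ref{onset}]
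Here $\delta=1/L$ and $t_n\ge\frac12\log(N_n/N_0)$. By \eqref{rate} and Proposition \ref{rec}, $\mathcal F_n=\Pa(q_n)\to\Pa_\star$. As above, $\mu_{q_n}\to\mu_\star$. Under $\E\langle\cdot\rangle_n$ the variable $q_n^{\alpha\wedge\alpha'}$ has law $\mu_{q_n}$, and its $L^2$-distance from $R_n$ is at most $N_n^{-1/2}$.
\end{proof}

\appendix

\section{The Parisi equation.}

\begin{lem}\label{reg}
The following hold for all $\mu,\tilde\mu$, with constants depending only on $\be$ (and on $j$ in a).
\begin{itemize}
\item[a)] $\Phi_\mu(s,\cdot)$ is smooth, even and nonnegative, with $|\Phi_x|\le1$, $0<\Phi_{xx}\le1$ and $|\partial_x^j\Phi|\le K_j$ for $j\ge1$. These derivatives depend continuously on $\mu$ in the uniform norm.
\item[b)] $\Pa$ is strictly convex, and its derivative at $\mu$ in the direction $\tilde\mu-\mu$ is the right-hand side of
\begin{equation}\label{convex}
\Pa(\tilde\mu)-\Pa(\mu)\ge\frac{\be^2}2\int_0^1w_\mu\,(\zeta_{\tilde\mu}-\zeta_\mu)\,ds .
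\end{equation}
\item[c)] $\Phi_x(s,X_s)$ is a martingale. We have $\Gamma'_\mu=\be^2\E\,\Phi_{xx}^2\in[0,\be^2]$, and $\Gamma_\mu'$ is $K$-Lipschitz, with $\Gamma_\mu''=\be^4\E[\Phi_{xxx}^2-2\zeta\Phi_{xx}^3]$ almost everywhere.
\item[d)] $|\Pa(\mu)-\Pa(\tilde\mu)|+\|\Gamma_\mu-\Gamma_{\tilde\mu}\|_\infty+\|\Gamma'_\mu-\Gamma'_{\tilde\mu}\|_\infty\le K\|\zeta_\mu-\zeta_{\tilde\mu}\|_1$.
\end{itemize}
\end{lem}

\begin{proof}
For a) and c) see \cite{AC1}, and also \cite[Proposition 2.1 and Lemma 2.5]{L2}. The strict convexity in b) is from \cite{AC2}, and the derivative from \cite{WKC,JT}. These facts hold for any fixed starting point $X_0$, and we average them over $\mathsf h$.

In d), the bound on $\Pa$ follows from \eqref{convex}. For the others we may assume, by a), that the measures are finitely supported. The difference $\Psi=\Phi-\tilde\Phi$ vanishes at $s=1$ and solves
\[
\Psi_s+\frac{\be^2}2\big(\Psi_{xx}+\zeta\,(\Phi_x+\tilde\Phi_x)\Psi_x\big)=-\frac{\be^2}2(\zeta-\tilde\zeta)\,\tilde\Phi_x^2 .
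\]
Differentiate once, and then twice, in $x$. By a) and the maximum principle, $\|\Psi_x\|_\infty$ and $\|\Psi_{xx}\|_\infty$ are at most $K\|\zeta-\tilde\zeta\|_1$. By Gronwall's lemma, so is the distance between the two diffusions driven by the same noise. The claim follows from a) and c).
\end{proof}

If $\zeta=m$ on $[s_1,s_2)$, then $e^{m\Phi}$ solves the backward heat equation there. The transition density of $X$ from $(s_1,x)$ to $(s_2,y)$ is then
\begin{equation}\label{doob}
e^{m(\Phi(s_2,y)-\Phi(s_1,x))}\,\mathsf g_{\be^2(s_2-s_1)}(y-x),
\end{equation}
where $\mathsf g_\tau$ is the centered Gaussian density of variance $\tau$; see \cite[Lemma 2.4]{L2}.

The next lemma concerns only the equation \eqref{pde}, and so does not involve the field. It is proved by the maximum principle in \cite[Proposition 3.1]{L2}, where our $Y$ and $G$ are called $Q$ and $H$.

\begin{lem}[Lopatto]\label{back}
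Let $m=\zeta_\mu(s)>0$. In the notation \eqref{notation}, for all $x\ge0$,
\[
mB\le z\le1,\qquad0\le Y\le1-m,\qquad0\le G'\le6(1-m).
\]
\end{lem}

\section{Reweighting of Derrida-Ruelle cascades.}

Consider a cascade on $\N^{L-1}$ with parameters $0<\mathsf m_1<\dots<\mathsf m_{L-1}<1$, and put $\mathsf m_0=0$, $\mathsf m_L=1$. Attach independent marks to the vertices of the tree, root included, with laws depending only on the depth. Let $\Xi_{L-1}$ be a function of the marks along a path, with finite exponential moments of all orders. Define $\Xi_{l-1}=\mathsf m_l^{-1}\log\E_l\,e^{\mathsf m_l\Xi_l}$, where $\E_l$ integrates the mark of depth $l$. The following is a form of the Bolthausen-Sznitman invariance \cite{BS}; see \cite[Sections 2.3 and 4.2]{Pan} and \cite[Chapter 14]{T2}.

\begin{lem}\label{casc}
We have $\E\log\sum_\alpha v_\alpha e^{\Xi_{L-1}(\alpha)}=\E\,\Xi_0$. Sample $\alpha,\alpha'$ independently with probabilities proportional to $v_\alpha e^{\Xi_{L-1}(\alpha)}$, and average over all randomness. Then $\alpha\wedge\alpha'=j$ with probability $\mathsf m_{j+1}-\mathsf m_j$.

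Conditionally on this event, the marks along the two paths coincide up to depth $j$ and are conditionally independent afterwards. The root mark has its original law. Along each path, given the earlier marks, the mark of depth $l\ge1$ has density $e^{\mathsf m_l(\Xi_l-\Xi_{l-1})}$ with respect to its original law.
\end{lem}

\end{document}
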